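\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\begin{document}
\title{Four-point correlations and local inversion of zero-field Ising models on planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\address{}

\begin{abstract}
We ask up to which order the correlations among a spin and its neighbours must be known in order to correct the Bethe estimate of its couplings exactly.
For zero-field Ising models with arbitrary real couplings on a given planar graph, the answer is two at sites of degree at most three, and four at every larger degree.
We give the correction in closed form for all ferromagnets and for almost all couplings of mixed sign.
In these two cases an unknown planar graph of unbounded degree is also recovered from the exact two- and four-point correlations, with polynomially many arithmetic operations and at any temperature.
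\end{abstract}

\section{Introduction}
The inverse Ising problem asks for the couplings of an Ising model when some of its correlations are given.
Without magnetic field the pair correlations determine the couplings in principle, but extracting parameters from such sufficient statistics is intractable in general unless $\mathrm{NP}=\mathrm{RP}$ \cite{Montanari2015,BGS}.
On a tree the problem is easy.
Each coupling is a function of the correlation across its own bond, and the tree itself is found by the algorithm of Chow and Liu \cite{ChowLiu}.
The Bethe approximation and its refinements give approximate formulas for graphs with loops \cite{SessakMonasson,NguyenBerg,Ricci}.

Montanari and Rizzo \cite{MontanariRizzo} expressed the error of the Bethe approximation through the cavity distribution, the joint distribution of the neighbours of a spin after that spin has been removed.
Ohzeki \cite{Ohzeki} computed the contribution of each multipoint cavity correlation to first order, and proposed to apply the result to the inverse problem.
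At a site of degree $d$ his exact relations contain cavity correlations of all orders up to $d$.
This suggests a question about the data.
Up to which order must the correlations around a site be known for the correction to become exact, and must this order grow with $d$?

In the existing general methods the order does grow.
Callen's identity \cite{Callen} and the pseudolikelihood use correlations of order about $d$ \cite{Shukla}, and the algorithms of Refs.~\cite{Bresler,Vuffray} use complete spin configurations.
Jayakumar {\it et al} \cite{Jayakumar} recently showed that order $r=O(\gamma+\log(1/\epsilon))$ and time $N^{O(r)}$ suffice for accuracy $\epsilon$.
Here $N$ is the number of spins and $\gamma$ bounds the total coupling at a site.
They suggest that restricted classes of models may need less.
For zero-field planar models, Johnson {\it et al} \cite{Johnson} fit the couplings on a known graph by a global convex optimization, and select an unknown graph by a greedy heuristic.
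Galashin and Pylyavskyy \cite{GalashinPylyavskyy} recover the couplings of a ferromagnet on a known reduced planar graph from its boundary correlations.

We answer the question for zero-field models on planar graphs, a class which contains the two-dimensional ferromagnet and the $\pm J$ model tested in Ref.~\cite{Ohzeki}.
Order four suffices, whatever the degree and the temperature.
Theorem~\ref{thm:formula} gives the entire loop correction to a coupling in closed form, provided that certain covariances do not vanish.
This holds for all ferromagnets and for almost all couplings.
Theorem~\ref{thm:order} shows, with no condition on the couplings, that the correlations of order at most four around a site determine its couplings and its whole cavity distribution.
It also shows that pair correlations fail from degree four on.
Theorem~\ref{thm:graph} recovers an unknown planar graph with polynomially many operations, for all ferromagnets and for almost all couplings of mixed sign.
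It needs exact or exponentially accurate data, and some exponential accuracy is unavoidable when the degree is unbounded.

Our tools are classical.
One is the duplication of the spins, as in the work of Ginibre and Lebowitz \cite{Ginibre,Lebowitz}.
The other is the Pfaffian formula of Groeneveld, Boel and Kasteleyn for boundary correlations \cite{GBK,ADTW}, of which van Engelenburg, Heeney and Lis \cite{EHL} have recently proved a converse.
The simplest case of our formula, Eq.~(\ref{simple}), can also be derived from the four-point Pfaffian relation on the graph with one bond removed.
We are not aware of an earlier use of it in the inverse problem.

\section{Cavity description of a bond}
We first recall the exact relations of Refs.~\cite{MontanariRizzo,Ohzeki} in the form needed here.
Let $G$ be a finite simple graph with $N\ge2$ sites, and let
\begin{equation}
P(S)\propto\exp\Bigl(\sum_{\langle ij\rangle}J_{ij}S_iS_j\Bigr),\qquad S_i=\pm1 .
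\end{equation}
The inverse temperature is absorbed in the couplings, and $J_{ij}=0$ when $ij$ is not a bond.
All models below have zero field.
A {\it ferromagnet} has $J_{ij}>0$ on every bond, and ``almost all'' refers to Lebesgue measure on the couplings of the bonds of $G$.
We write $c_{ij}=\langle S_iS_j\rangle$ and $c_{ijkl}=\langle S_iS_jS_kS_l\rangle$.
Since odd correlations vanish, these numbers give the joint distribution of any five spins.

The cavity distribution $P_i(S_{\partial i})$ is the distribution of the neighbours of $i$ in the model on $G-i$.
It is invariant under reversal of all spins, and
\begin{equation}
P(S_i,S_{\partial i})\propto P_i(S_{\partial i})\exp\Bigl(S_i\sum_{k\in\partial i}J_{ik}S_k\Bigr).\label{star}
\end{equation}
If $D_{ij}$ denotes the correlation of $S_i$ and $S_j$ with $J_{ij}$ set to zero, then
\begin{equation}
J_{ij}=\tanh^{-1}c_{ij}-\tanh^{-1}D_{ij}.\label{exact}
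\end{equation}
The paramagnetic Bethe solution has $D_{ij}=0$, so the second term is the loop correction.

Fix two distinct sites $i,j$, adjacent or not, and let $B$ run over the connected components of $G-\{i,j\}$.
Let $Z_B^\pm$ be the partition function of the spins in $B$, including their bonds to $i$ and $j$, with $S_i=1$ and $S_j=\pm1$.
Then
\begin{equation}
\tanh^{-1}D_{ij}=\frac12\sum_B\ln\frac{Z_B^+}{Z_B^-}.\label{DZ}
\end{equation}
The expectations under these two conditions are
$\langle X\rangle_\pm=\langle X(1+S_i)(1\pm S_j)\rangle/(1\pm c_{ij})$.
For sites $k,l,u$ other than $i,j$ we define
\begin{align}
\chi^\pm_{kl}&=\langle S_kS_l\rangle_\pm-\langle S_k\rangle_\pm\langle S_l\rangle_\pm,\\
\chi^\pm_{kl;u}&=\langle S_kS_lS_u\rangle_\pm\langle S_u\rangle_\pm-\langle S_kS_u\rangle_\pm\langle S_lS_u\rangle_\pm .
\end{align}
Both are rational functions of the correlations of order two and four.
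Different components are independent under $\langle\cdot\rangle_\pm$, so $\chi^\pm_{kl}=0$ unless $k$ and $l$ lie in the same one.

We shall also use the standard fact that two positive probability distributions satisfy
\begin{equation}
\sum_S\bigl(P(S)-P'(S)\bigr)\ln\frac{P(S)}{P'(S)}>0\quad\text{unless }P=P'.\label{KL}
\end{equation}
In particular, two models on the same sites with the same pair correlations coincide.

\section{Exact correction of the Bethe estimate}
\subsection{Blocking pairs}
Our aim is to read the ratios in Eq.~(\ref{DZ}) from the data.
A {\it detour} through $B$ is a path from $i$ to $j$ of length at least two whose inner sites lie in $B$.
We call a pair $k,l\in B$ {\it blocking} if every path from $k$ to $l$ in $B$ shares a site with every detour through $B$.
The case $k=l$ is allowed.
The following lemma holds on any graph.

\begin{lemma}\label{lem:block}
Let $k,l,u\in B$. If the pair $k,l$ is blocking, then
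\begin{equation}
(Z_B^+)^2\chi^+_{kl}=(Z_B^-)^2\chi^-_{kl},\qquad
(Z_B^+)^2\chi^+_{kl;u}=(Z_B^-)^2\chi^-_{kl;u}.\label{block}
\end{equation}
In a ferromagnet $\chi^\pm_{kl}>0$, and $(Z_B^+)^2\chi^+_{kl}>(Z_B^-)^2\chi^-_{kl}$ if the pair is not blocking.
\end{lemma}

\begin{pf}
Take two independent copies $S,S'$ of the spins in $B$ under $\langle\cdot\rangle_\pm$, and put $q=(S-S')/2$.
Then $\chi^\pm_{kl}=2\langle q_kq_l\rangle_\pm$ and $\chi^\pm_{kl;u}=2\langle q_kq_lS_uS'_u\rangle_\pm$.
Let $\Delta\subseteq B$ be the set on which the copies differ.
Any bond with exactly one end in $\Delta$, including a bond to $i$ or $j$, cancels between the copies.
Every other bond is doubled. Hence
\begin{equation}
(Z_B^\pm)^2\chi^\pm_{kl}=2\sum_{\Delta\ni k,l}X_\Delta\,Y^\pm_{B\setminus\Delta},\label{two}
\end{equation}
where
\begin{align}
X_\Delta&=\sum_{S_\Delta}S_kS_l\exp\Bigl(2\sum_{\langle vw\rangle\subseteq\Delta}J_{vw}S_vS_w\Bigr),\\
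Y^\pm_A&=\sum_{S_A}\exp\Bigl(2\sum_{\langle vw\rangle\subseteq A}J_{vw}S_vS_w+2\sum_{v\in A}(J_{iv}\pm J_{jv})S_v\Bigr).
\end{align}
The same formula holds for $\chi^\pm_{kl;u}$, with a factor $-1$ in the terms with $u\in\Delta$.

If $\Delta$ contains no path from $k$ to $l$, reversing the spins of the component of $k$ in $\Delta$ gives $X_\Delta=0$.
If no detour has all its inner sites in $A$, then no component of $A$ is adjacent to both $i$ and $j$.
Reversing the components adjacent to $j$ then gives $Y_A^+=Y_A^-$.
For a blocking pair one of these alternatives applies to each term of Eq.~(\ref{two}), which proves Eq.~(\ref{block}).

For a ferromagnet, write each bond factor as $\cosh2J_{vw}+S_vS_w\sinh2J_{vw}$ and sum over the spins.
Both $X_\Delta$ and $Y_A^+-Y_A^-$ become sums of nonnegative terms.
A path from $k$ to $l$ in $\Delta$ gives a positive term of the first, and a detour through $A$ gives a positive term of the second.
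Since $Y_A^\pm>0$, the remaining claims follow from Eq.~(\ref{two}).
\end{pf}

Suppose that every component $B$ has a blocking pair $k_B,l_B$ with $\chi^+_{k_Bl_B}\ne0$.
Then Eqs.~(\ref{exact}), (\ref{DZ}) and (\ref{block}) give
\begin{equation}
J_{ij}=\tanh^{-1}c_{ij}+\frac14\sum_B\ln\frac{\chi^+_{k_Bl_B}}{\chi^-_{k_Bl_B}}.\label{main}
\end{equation}
In a component without a detour every pair is blocking and $Z_B^+=Z_B^-$, so such components may be omitted.

\subsection{Closed formula on planar graphs}
Planarity supplies the blocking pairs among the neighbours of $i$.

\begin{theorem}\label{thm:formula}
Suppose that $G$ together with the bond $ij$ is drawn in the plane without crossings.
List the neighbours of $i$ clockwise, starting after $j$.
For each component $B$ adjacent to both $i$ and $j$, let $k_B$ and $l_B$ be the first and the last site of the list that lie in $B$.
Then $k_B,l_B$ is a blocking pair.
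Hence Eq.~(\ref{main}), summed over these components, holds whenever the numbers $\chi^+_{k_Bl_B}$ are nonzero.
They are nonzero for all ferromagnets and for almost all real couplings.
\end{theorem}

\begin{pf}
A detour through $B$ starts with a bond $iu$, where $u$ lies between $k_B$ and $l_B$ in the list.
If $u$ is $k_B$ or $l_B$, the detour meets every path from $k_B$ to $l_B$.
Otherwise $k_B\ne l_B$, and any path from $k_B$ to $l_B$ in $B$ closes through $i$ to a cycle.
The bonds $iu$ and $ij$ leave $i$ on opposite sides of this cycle, and $j$ is not on it.
By the Jordan curve theorem the detour meets the cycle at a site other than $i$.
Thus the pair is blocking.

The function $\chi^+_{k_Bl_B}$ is real analytic in the couplings, and it is positive for ferromagnets by Lemma~\ref{lem:block}.
Its zero set therefore has measure zero.
\end{pf}

When there is a single component, as on every 3-connected planar graph, we insert
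\[
(1\pm c_{ij})^2\chi^\pm_{kl}=(1\pm c_{ij})(c_{kl}\pm c_{ijkl})-(c_{ik}\pm c_{jk})(c_{il}\pm c_{jl})
\]
in Eq.~(\ref{main}) and obtain
\begin{equation}
\tanh2J_{ij}=\frac{c_{ijkl}+c_{ij}c_{kl}-c_{ik}c_{jl}-c_{il}c_{jk}}{c_{kl}+c_{ij}c_{ijkl}-c_{ik}c_{il}-c_{jk}c_{jl}}.\label{simple}
\end{equation}
Here $k$ and $l$ are the neighbours of $i$ on either side of $j$.
Only four spins appear, however large the degrees of $i$ and $j$ are.

As a check, take the homogeneous square lattice at its critical point.
There $c_{ij}=c_{ik}=c_{il}=1/\sqrt2$, $c_{jk}=c_{jl}=2/\pi$ and $c_{kl}=1-4/\pi^2$ \cite{MPW}, and Callen's identity gives $c_{ijkl}=\sqrt2\,(4/\pi-4/\pi^2-1/2)$.
The denominator of Eq.~(\ref{simple}) is $4/\pi-12/\pi^2$, and the numerator is this number divided by $\sqrt2$.
We recover the exact value $\tanh2J_c=1/\sqrt2$.

For ferromagnets the blocking pairs can be found without a drawing.
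The components are the classes of the relation $\chi^+_{kl}>0$, so that
\begin{equation}
\hat J_{ij}=\tanh^{-1}c_{ij}+\frac14\sum_B\,\min_{k,l\in B}\ln\frac{\chi^+_{kl}}{\chi^-_{kl}}\label{hat}
\end{equation}
depends on the data alone.
Lemma~\ref{lem:block} and Theorem~\ref{thm:formula} give the following at once.

\begin{corollary}\label{cor:ferro}
For a ferromagnet on any graph, $\hat J_{ij}\ge J_{ij}$.
Equality holds if and only if every component has a blocking pair, and the minimizers in Eq.~(\ref{hat}) are then exactly the blocking pairs.
In particular, equality holds if $G$ together with the bond $ij$ is planar.
\end{corollary}

\subsection{Arbitrary couplings}
In a frustrated model the covariances in Eq.~(\ref{main}) may vanish by cancellation.
We now show that order four still determines the couplings, and that this order cannot be lowered.

\begin{theorem}\label{thm:order}
Consider two zero-field models with arbitrary real couplings on plane graphs, in both of which the site $i$ has the neighbours $1,\dots,d$ in this cyclic order.
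\begin{enumerate}
\item[(a)] If the correlations $c_{ik}$, $c_{kl}$ and $c_{iklm}$ agree for all $k,l,m\in\partial i$, then the couplings $J_{i1},\dots,J_{id}$ and the cavity distributions $P_i$ agree.
\item[(b)] For $d\le3$ the pair correlations on $\{i\}\cup\partial i$ suffice for this conclusion.
For every $d\ge4$ there are two models on the same plane graph with equal pair correlations on $\{i\}\cup\partial i$ and different values of $J_{i1}$.
\end{enumerate}
\end{theorem}

We use the following theorem \cite{GBK,ADTW}.
If a zero-field model is drawn in a disc without crossings, with sites $v_1,\dots,v_{2n}$ on the boundary in this order, then $\langle S_{v_1}\cdots S_{v_{2n}}\rangle$ is the Pfaffian of the antisymmetric matrix with entries $\langle S_{v_a}S_{v_b}\rangle$ for $a<b$.
Both sides are analytic in the couplings, so the couplings may have any sign.

Let $p(s_1,\dots,s_d)$ be the distribution of the neighbours given $S_i=1$.
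Its moments of order at most three are the data in part (a).
We denote its marginals by subscripts.
For an interval $[l,m]$ with $1\le l<m\le d$, let $I=\{l+1,\dots,m-1\}$ and $J\cdot s_I=\sum_{u\in I}J_{iu}s_u$.
We call a distribution $r(s_l,\dots,s_m)$ {\it $J$-planar} if $r\,e^{-J\cdot s_I}$ is proportional to the distribution of $S_l,\dots,S_m$, given $S_i=1$, in some zero-field model drawn in a disc with $i,l,\dots,m$ on the boundary in this order.

\begin{lemma}\label{lem:arc}
\begin{enumerate}
\item[(i)] The marginal $p_{[l,m]}$ is $J$-planar.
\item[(ii)] For $l<j<m$ the distribution $p_{[l,j]}\,p_{[j,m]}/p_j$ is $J$-planar.
\item[(iii)] Let $r$ be $J$-planar, with the same marginals as $p$ on $[l,m-1]$ and on $[l+1,m]$. Then for some real $\theta$
\begin{equation}
p_{[l,m]}-r=\frac{\theta}{4}\,s_ls_m\,g(s_I),\label{extend}
\end{equation}
where $g$ is the probability distribution proportional to $e^{2J\cdot s_I}p_I(-s_I)$.
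\end{enumerate}
\end{lemma}

\begin{pf}
(i) Draw the graph on the sphere.
For $l\le u<m$, draw a curve from $u$ to $u+1$ running closely along the bonds from $u$ to $i$ and from $i$ to $u+1$.
These curves and the bonds $il$ and $im$ bound a disc whose interior meets the graph only in the bonds $iu$ with $u\in I$.
Deleting these bonds multiplies the weight by $e^{-J\cdot s_I}$, and the rest of the graph lies in the complementary disc.

(ii) Take disc models for $[l,j]$ and $[j,m]$ with separate internal spins, and glue them along their boundary arcs between $j$ and $i$.
The boundary weights multiply.
The missing factor $e^{-J_{ij}s_j}/p_j(s_j)$ is a positive function of $s_j$, and it is supplied by a bond $ij$ along the seam.

(iii) Let $f$ and $\tilde f$ be the normalized forms of $p_{[l,m]}e^{-J\cdot s_I}$ and $r\,e^{-J\cdot s_I}$.
The two normalizations are equal, since they depend only on $p_I$.
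Thus $f$ and $\tilde f$ agree on all moments which do not contain both $s_l$ and $s_m$.
In particular the two disc models have the same boundary pair correlations, except that $\langle S_lS_m\rangle$ may differ by some $\theta_0$.

For $A\subseteq I$, the moment of $s_ls_m\prod_{u\in A}s_u$ is the Pfaffian on the ordered set $l,A,m$, preceded by $i$ when $|A|$ is odd.
This Pfaffian is affine in the entry $lm$.
The coefficient of that entry is $(-1)^{|A|}$ times the Pfaffian with $l$ and $m$ removed, which is the moment of $\prod_{u\in A}s_u$.
Summing the Fourier series gives $f-\tilde f=\frac14\theta_0s_ls_mf_I(-s_I)$.
Multiplication by $e^{J\cdot s_I}$ yields Eq.~(\ref{extend}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:order}]
Let primes refer to the second model.
For part (a) we prove by induction on $m-l$ that
\begin{align}
p_{[l,m]}&=p'_{[l,m]},\label{ind1}\\
p_{[l,m]}&=p_{[l,j]}\,p_{[j,m]}/p_j\quad\text{for each }j\in I\text{ with }J_{ij}\ne J'_{ij}.\label{ind2}
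\end{align}
For $m=l+1$ the first statement follows from the data and the second is empty.
Let $m\ge l+2$.

Suppose that $J_{iu}=J'_{iu}$ for all $u\in I$.
Then Lemma~\ref{lem:arc}(iii) applies with $r=p'_{[l,m]}$.
The equality of the moments of $s_ls_m$ gives $\theta=0$, which proves Eq.~(\ref{ind1}).

Otherwise take any $j\in I$ with $J_{ij}\ne J'_{ij}$, and put $r=p_{[l,j]}\,p_{[j,m]}/p_j$.
By Eq.~(\ref{ind1}) for shorter intervals the second model gives the same $r$, so $r$ is both $J$-planar and $J'$-planar.
Its marginal on $[l,m-1]$ is $p_{[l,m-1]}$: this is immediate if $j=m-1$, and it is Eq.~(\ref{ind2}) for a shorter interval otherwise.
The same holds on $[l+1,m]$.
Lemma~\ref{lem:arc}(iii), applied in each model, gives
\[
p_{[l,m]}-r=\frac\theta4s_ls_m\,g,\qquad p'_{[l,m]}-r=\frac{\theta'}4s_ls_m\,g',\qquad \frac{g}{g'}\propto e^{2(J-J')\cdot s_I}.
\]
The moment of $s_ls_m$ shows that $\theta=\theta'$.
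If $\theta\ne0$, the moments of $s_ls_us_m$ show that each $s_u$ with $u\in I$ has the same mean under $g$ and $g'$.
Then $g=g'$ by Eq.~(\ref{KL}), which contradicts $J_{ij}\ne J'_{ij}$.
Hence $\theta=0$ and $p_{[l,m]}=p'_{[l,m]}=r$.
This proves both statements.

The interval $[1,d]$ gives $p=p'$, which is trivial for $d=1$.
By Eq.~(\ref{star}) we have $p(s)/p(-s)=\exp(2\sum_kJ_{ik}s_k)$.
Hence the couplings agree, and then so do the cavity distributions.

For $d\le3$, the function $\ln P_i$ is an even function of at most three spins, and so it is a constant plus pair interactions.
Equation~(\ref{star}) is then an Ising model on $d+1$ spins, and its pair correlations determine it.
The examples for $d\ge4$ are constructed in Appendix~A.
\end{pf}

\subsection{Reconstruction of the graph}
We now suppose that only the planarity of $G$ is known.
The input is the table of all correlations of order two and four.
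Let $0<\epsilon<1$.

\begin{theorem}\label{thm:graph}
Consider a zero-field model on an unknown planar graph $G$, with no bound on the degrees.
\begin{enumerate}
\item[(a)] For every $G$ and almost all real couplings, $G$ and the numbers $e^{4J_{ij}}$ are computed from the exact table with $O(N^5)$ arithmetic operations and comparisons.

Suppose further that the couplings of the bonds are independent random variables in $[-b,b]$ with densities at most $\rho$.
Then, with probability at least $1-1/N$, any table accurate to $\epsilon N^{-CN}$ gives $G$, and the couplings to within $\epsilon$, in time polynomial in $N$ and $\log(1/\epsilon)$.
Here $C$ depends only on the constants $b$ and $\rho$.
\item[(b)] For every ferromagnet, $G$ and the numbers $e^{4J_{ij}}$ are computed from the exact table with polynomially many arithmetic operations, comparisons and square roots.

Suppose further that a bound $\Lambda\ge N+\sum_{\langle ij\rangle}(J_{ij}+\ln\coth J_{ij})$ is given.
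Then any table accurate to $\epsilon e^{-C\Lambda}$ gives $G$, and the couplings to within $\epsilon$, in time polynomial in $\Lambda$ and $\log(1/\epsilon)$.
Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

We treat exact data here and give the error estimates in Appendix~B.

\medskip
\begin{pf}[Proof of (a)]
Fix $i,j$. For $k,l,u$ in one component $B$ put
\begin{equation}
T_{kl;u}=\chi^+_{kl;u}\,\chi^-_{kl}-\chi^-_{kl;u}\,\chi^+_{kl}.
\end{equation}
For a blocking pair, Lemma~\ref{lem:block} gives $T_{kl;u}=0$ for all $u\in B$.

If the pair is not blocking, choose a path from $k$ to $l$ in $B$ and a detour through $B$ disjoint from it.
Let $u$ be an inner site of the detour.
Set the couplings to one on these two paths and to zero elsewhere.
Then $(S_k,S_l)$ is independent of $(S_i,S_j,S_u)$, and $\langle S_u\rangle_\pm=\tanh(a\pm a')$ for some $a,a'>0$.
Therefore
\[
T_{kl;u}=c_{kl}^2\,\bigl\{\tanh^2(a+a')-\tanh^2(a-a')\bigr\}>0 .
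\]
The analytic function $T_{kl;u}$ is thus nonzero for almost all couplings.
By Lemma~\ref{lem:block} the same is true of $\chi^\pm_{kl}$ for all $k,l\in B$.
We exclude these finitely many null sets, and also the couplings which vanish on some bond.

The algorithm treats each pair $i,j$ separately.
It finds the components as the classes of the relation $\chi^+_{kl}\ne0$.
In each component $B$ it looks for a pair $k,l$ with $T_{kl;u}=0$ for all $u\in B$, and these are exactly the blocking pairs.
If every component has one, Eq.~(\ref{main}) gives $e^{4J_{ij}}$, whether or not $ij$ is a bond.
If some component has none, Theorem~\ref{thm:formula} shows that $ij$ is not a bond.
Each pair $i,j$ costs $O(N^3)$ operations.
\end{pf}

\begin{pf}[Proof of (b)]
For $N\le3$, Corollary~\ref{cor:ferro} gives $J=\hat J$.
Let $N\ge4$.

Suppose first that $G$ is not 3-connected.
Then $G-\{i,j\}$ is disconnected for some pair $i,j$, and we find this pair and its components from the zeros of $\chi^+$.
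Take one component $B$.
Let $V_1=B\cup\{i,j\}$, and let $V_2$ be the complement of $B$.
Summing over the spins of a component $B'$ adds $\frac12\ln(Z^+_{B'}/Z^-_{B'})$ to $J_{ij}$.
By the expansion used in Lemma~\ref{lem:block}, this is positive if there is a detour through $B'$ and zero otherwise.
The marginals on $V_1$ and $V_2$ are therefore ferromagnets on minors of $G$, which are planar.
Their tables are parts of the given table, and we solve them recursively.
Since $P=P_{V_1}P_{V_2}/P_{\{i,j\}}$, we have
\begin{equation}
J_{ij}=J^{(1)}_{ij}+J^{(2)}_{ij}-\tanh^{-1}c_{ij},\label{glue}
\end{equation}
and all other couplings are those of the two marginals.
As $(|V_1|-2)+(|V_2|-2)=N-2$, the recursion ends with at most $N-2$ pieces.

Suppose next that $G$ is 3-connected.
By Tutte's theorem \cite{Tutte}, each face is bounded by a cycle whose removal leaves a connected graph.
The two faces $F,F'$ at a bond $ij$ share no third site $k$, since otherwise $ij$ would be a bridge of $G-k$.
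We claim that the blocking pairs for this bond are exactly the pairs with one site in $F\setminus\{i,j\}$ and the other in $F'\setminus\{i,j\}$.

Such a pair $k,l$ is blocking by the Jordan curve theorem, because after removal of the bond the sites $i,k,j,l$ lie around one face in this order.
Conversely, if neither $k$ nor $l$ lies on $F$, they are joined by a path avoiding $F$, and the boundary of $F$ is a detour disjoint from that path.
A blocking pair must therefore meet $F$, and likewise $F'$.
This proves the claim.

By Corollary~\ref{cor:ferro}, the minimizers in Eq.~(\ref{hat}) for a bond $ij$ thus form a complete bipartite graph, whose two parts give the sites of $F$ and $F'$.
For two sites $v,w$ on one face the corollary gives $J_{vw}=\hat J_{vw}$.
We obtain in this way all bonds of both faces, and we repeat the step for each new bond.
Since the dual graph is connected, one bond leads to the whole model.

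To find a first bond, we fix a site and try each of the other $N-1$ sites as its partner.
A trial is abandoned if some set of minimizers is not complete bipartite, or if more than $3N$ bonds appear.
A completed trial is accepted if its graph is planar and its pair correlations equal the data.
These correlations are computed with polynomially many operations by the Pfaffian method \cite{Fisher}.
At least one trial starts from a true bond and is accepted, and every accepted model is the true one by Eq.~(\ref{KL}).
\end{pf}

\section{Discussion}
On a planar graph without magnetic field, the two- and four-point correlations around a site fix all of its multipoint cavity correlations.
For ferromagnets and for almost all couplings, their total effect on a coupling is the sum of logarithms in Eq.~(\ref{main}).
No expansion in the cavity correlations and no iteration is involved.

Magnetic fields on the sites of a single face can be included.
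We add a ghost spin in that face and regard the fields as its couplings.
The correlations of order two and four of the enlarged model are correlations of order at most four of the original one, and the theorems apply to the enlarged graph.
The independence of the degree is essential here, since the ghost may be adjacent to every site.
Fields at arbitrary sites are not covered.

Theorem~\ref{thm:graph} concerns the order of the correlations and the cost of computation, and it gives no polynomial bound on the number of samples.
No such bound exists for unbounded degree.
Join $i$ and $j$ by a bond and by $N-2$ paths of length two with unit couplings.
For $J_{ij}\ge0$ the probability of $S_i\ne S_j$ is at most $(\cosh2)^{2-N}$, so the models with $J_{ij}=1$ and $J_{ij}=2$ are exponentially close in total variation.
For ferromagnetic couplings in $[1,2]$ we may take $\Lambda=O(N)$, and the $O(N)$ digits required in part (b) are then optimal up to a constant factor.

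For special couplings of mixed sign, such as $\pm J$, Theorem~\ref{thm:order} applies but Theorem~\ref{thm:graph} gives no guarantee.
We do not know whether an unknown planar graph can be recovered efficiently from four-point correlations for all real couplings.

\appendix
\section{Failure of the pair correlations from degree four}
We complete the proof of Theorem~\ref{thm:order}(b).
It suffices to treat $d=4$.
For larger $d$ we attach $d-4$ leaves $k$ to $i$, with the same couplings in both models.
The variables $S_iS_k$ of the leaves are independent of each other and of the remaining spins, so the equality of the pair correlations is preserved.

We use the octahedron, in which the cycle $1,2,3,4$ is joined to $i$ and to one further site $o$.
Put $s^*=(s_1,-s_2,s_3,-s_4)$.
We first show that a positive even function $W(s)$ is proportional to a cavity distribution $P_i$ on this graph whenever it satisfies the free-fermion condition
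\begin{equation}
W(s)W(s^*)\propto1+x\,s_1s_3+x'\,s_2s_4\label{ff}
\end{equation}
for some $x,x'$ (compare Ref.~\cite{Baxter}).
Positivity forces $|x|+|x'|<1$.
Summation over $S_o$ gives the weight $W_0(s)=\cosh\sum_kJ_{ok}s_k$.
If $|J_{o1}|=|J_{o3}|$ and $|J_{o2}|=|J_{o4}|$, then
\[
2W_0(s)W_0(s^*)=2+|a|+|a'|+a\,s_1s_3+a'\,s_2s_4,
\]
where $a=\sinh2J_{o1}\sinh2J_{o3}$ and $a'=\sinh2J_{o2}\sinh2J_{o4}$.
Choose $(a,a')=2(x,x')/(1-|x|-|x'|)$.
Up to a constant, $\ln(W/W_0)$ is then even under $s\to-s$ and odd under $s\to s^*$.
It is therefore a combination of $s_1s_2$, $s_2s_3$, $s_3s_4$ and $s_4s_1$, which the bonds of the cycle supply.

Now put $\sigma=(s_1+s_3)/2$ and $\tau=(s_2+s_4)/2$.
Let $W$ take the values $w_1,\dots,w_5$ in the five cases $\sigma\tau=1$, $\sigma\tau=-1$, $\sigma=0\ne\tau$, $\tau=0\ne\sigma$ and $\sigma=\tau=0$, respectively.
Condition~(\ref{ff}) becomes
\begin{equation}
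\Phi\equiv w_3^2+w_4^2-w_1w_2-w_5^2=0 .
\end{equation}
Take $J_{i1}=J_{i3}=K/2$ and $J_{i2}=J_{i4}=-\frac12\ln y$.
Given $S_i=1$, the distribution of $(\sigma,\tau)$ is proportional to the table
\[
\begin{array}{c|ccc}
 &\sigma=1&\sigma=0&\sigma=-1\\ \hline
\tau=1& w_1e^{K}&2w_3&w_2e^{-K}\\
\tau=0& 2yw_4e^{K}&4yw_5&2yw_4e^{-K}\\
\tau=-1& y^2w_2e^{K}&2y^2w_3&y^2w_1e^{-K}
\end{array}
\]
By the symmetries $1\leftrightarrow3$ and $2\leftrightarrow4$, the pair correlations on $\{i\}\cup\partial i$ are determined by the marginals of $\sigma$ and $\tau$ and by the mean of $\sigma\tau$.

We fix these by six conditions containing two parameters $\delta,\kappa>0$.
The column sums are to be $16$, $10$ and $1$.
The sums of the rows $\tau=0$ and $\tau=-1$ are to be $12\delta$ and $19\delta^2$.
The sum of the entries weighted by $\sigma(1-\tau)$ is to be $\kappa\delta$.
Write $y=\delta\lambda$ and divide the last three equations by $\delta$, $\delta^2$ and $\delta$.
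We obtain a smooth system for $w_1,\dots,w_5,\lambda$, which at $\delta=0$ is equivalent to
\begin{gather*}
w_1=16e^{-K},\qquad w_3=5,\qquad w_2=e^{K},\qquad \lambda^2\bigl(e^{2K}+10+16e^{-2K}\bigr)=19,\\
4\lambda w_4\sinh K=\kappa,\qquad \lambda(w_4\cosh K+w_5)=3 .
\end{gather*}
Let $e^{2K}$ range over $[2,8]$, and take $\lambda>0$.
As $\kappa\to0$ we have, uniformly in $K$, $w_4\to0$, $w_5\to3/\lambda$ and
\[
\Phi\to\frac9{19}\bigl(9-e^{2K}-16e^{-2K}\bigr).
\]
This limit has the signs $-,+,-$ at $e^{2K}=2,4,8$.
Fix $\kappa>0$ so small that all the weights are positive on the interval and $\Phi$ has these signs.

The system at $\delta=0$ is triangular, with nonsingular Jacobian.
By the implicit function theorem and compactness, for small fixed $\delta>0$ it has a positive solution which is continuous in $K$ and gives $\Phi$ the same three signs.
Thus $\Phi$ vanishes at two different values of $K$.
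These give two models on the octahedron with equal pair correlations on $\{i\}\cup\partial i$ and different values of $J_{i1}$.

\section{Data of finite precision}
In both parts of Theorem~\ref{thm:graph} we show that the quantities which must be compared with zero are either zero or not too small.
The comparisons can then be made with a threshold.
We use that every configuration has probability at least $2^{-N}\exp(-2\sum|J_{vw}|)$.
This bounds the denominators $1\pm c_{ij}$ from below by $\exp(-2\sum|J_{vw}|)$.

\medskip\noindent{\it Random couplings.}
Let $n\le3N$ be the number of bonds.
The variables $x_{vw}=e^{2J_{vw}}$ are independent, with densities at most $\rho'=\max(1,\rho e^{2b})$.
If $Q$ is a nonzero polynomial with integer coefficients and of degree at most four in each variable, then
\begin{equation}
\Pr\bigl(|Q|<\eta^{4n}\bigr)\le8n\rho'\eta\qquad(0<\eta<1).\label{anti}
\end{equation}
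To see this, apply induction on $n$ to the leading coefficient of $Q$ in the last variable.
Given the other variables, the last one lies within $\eta$ of one of the at most four roots with probability at most $8\rho'\eta$.

Give each configuration the weight $\prod x_{vw}$, where the product runs over the bonds with $S_v=S_w$.
Let $\mathcal Z_\pm\le2^Ne^{6bN}$ be the total weight with $S_i=1$ and $S_j=\pm1$.
The quantities $\mathcal Z_\pm^2\chi^\pm_{kl}$, $\mathcal Z_+^2\mathcal Z_-^2T_{kl;u}$ and $x_{vw}-1$ are integer polynomials of degree at most four in each variable, and there are at most $3N^5$ of them.
Take $\eta=1/(72\rho'N^7)$ in Eq.~(\ref{anti}).
With probability at least $1-1/N$, each of $\chi^\pm_{kl}$, $T_{kl;u}$ and $J_{vw}$ which is not identically zero has modulus at least $N^{-C_1N}$, where $C_1=C_1(b,\rho)$.

Errors in the table are amplified by at most $e^{O(N)}$ in $\chi$ and $T$, and hence by at most $N^{O(N)}$ in Eq.~(\ref{main}).
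For large $C$ all comparisons are therefore decided correctly, and the couplings have the stated accuracy.

\medskip\noindent{\it Ferromagnets.}
The bound $\Lambda$ remains valid for every marginal in the recursion.
Indeed, summing over components increases $J_{ij}$ by at most the sum of the removed couplings.
If a new bond is created, Griffiths' inequality \cite{Griffiths} shows that its $\tanh J_{ij}$ is at least the product of $\tanh J_{vw}$ along a removed detour.

In Eq.~(\ref{two}) we have $Z_B^\pm\le e^{\Lambda}$, and $Y_A^\pm\ge1$ by Jensen's inequality.
The contribution of a single path shows that each nonzero $X_\Delta$ or $Y_A^+-Y_A^-$ is at least $e^{-\Lambda}$.
Consequently $\chi^\pm_{kl}\ge e^{-3\Lambda}$ within a component.
For a pair which is not blocking, $\chi^+_{kl}/\chi^-_{kl}$ exceeds $(Z_B^-/Z_B^+)^2$ by a factor of at least $1+e^{-4\Lambda}$.
Every nonzero coupling is at least $e^{-\Lambda}$.
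Errors in the table are amplified by at most $e^{O(\Lambda)}$ in these quantities and in Eq.~(\ref{hat}).
For large $C$ the decomposition is thus found correctly, and so is each step of a trial which starts from a true bond.

It remains to make the acceptance test stable.
We reject a candidate $J'$ if $\sum|J'_{vw}|>2\Lambda$.
Otherwise every model on the segment from $J$ to $J'$ dominates $e^{-4\Lambda}$ times the uniform distribution.
The variance of $\sum(J_{vw}-J'_{vw})S_vS_w$ in each such model is therefore at least $e^{-4\Lambda}\|J-J'\|_2^2$.
Its integral along the segment equals $\sum(J_{vw}-J'_{vw})(c_{vw}-c'_{vw})$, and hence
\begin{equation}
\|J-J'\|_2\le e^{4\Lambda}\,\|c-c'\|_2 .
\end{equation}
We accept a planar candidate if all its pair correlations lie within $\epsilon e^{-10\Lambda}$ of the table.
For large $C$ a trial starting from a true bond passes, and any accepted candidate has error at most $\epsilon e^{-4\Lambda}$.
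After at most $N$ uses of Eq.~(\ref{glue}) the error is at most $\epsilon e^{-2\Lambda}$.
The bonds of $G$ are then the pairs whose estimated coupling exceeds $e^{-\Lambda}/2$.

\end{document}
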